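\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}

\title{Approximating the properly Pareto optimal front in the Hausdorff distance: a branch and bound method with the optimal evaluation exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Branch and bound algorithms for multiobjective optimization usually certify that their output is $\varepsilon$-efficient. Such an output may still lie far from every optimal objective vector. We propose a deterministic algorithm for Lipschitz problems with $n$ variables and $m$ objectives whose output is within Hausdorff distance $\varepsilon$ of the exact $\epsilon$-properly Pareto optimal front. No smoothness, convexity or error bound is assumed. The algorithm selects the trade-off parameter $\epsilon$ from any given interval of length $\eta>0$; with $\eta=0$, no deterministic method can succeed on every problem. For $n\geq m$ it uses $O(\eta^{-n}\varepsilon^{-(mn-m+1)})$ evaluations of the objectives, and we prove a matching lower bound for all deterministic and randomized methods. We also determine the optimal exponent for $n<m$. If $\epsilon$ is prescribed, the algorithm terminates for all but finitely many values of $\epsilon$, and for all but countably many values its boxes converge to the solution set in the Hausdorff distance.
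\end{abstract}

\section{Introduction}

A multiobjective optimization problem typically has a continuum of Pareto optimal solutions, and at some of them a negligible gain in one objective is paid for by a large loss in another. The $\epsilon$-properly Pareto optimal solutions of Wierzbicki \cite{Wie} exclude this behavior. They are the efficient solutions with respect to a polyhedral cone that contains the nonnegative orthant and widens as $\epsilon$ grows. We call their image the $\epsilon$-proper front.

For nonconvex problems, global guarantees are provided by covering methods and by branch and bound algorithms \cite{EKMS,EP,FT,NE}. Wu and Yang \cite{WY} adapted the latter to proper optimality by using Wierzbicki's cone in the discarding test. They showed that their algorithm terminates, that its boxes contain all $\epsilon$-properly Pareto optimal solutions, and that the returned points are $\varepsilon$-efficient when midpoints supply the upper bounds \cite[Theorems 3--5]{WY}. They later treated general ordering cones in \cite{WY2}.

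These conclusions do not bound the distance from the output to the front. Indeed, all feasible points may be $\varepsilon$-efficient for every $\varepsilon>0$ while the front is one endpoint of the image (Example~\ref{ex:1}). The customary termination criteria, such as the width of an enclosure, likewise measure a gap in the sense of dominance; see Warnow \cite{War} for a recent unified account. Eichfelder and Stein \cite{ES} studied the limit sets that arise as such a tolerance tends to zero. Regularization of the Pareto set goes back to Molodtsov \cite{Mol} and Nefedov \cite{Nef}, and the comparison of efficient sets for nested cones, on which we rely, is the basis of Henig's proper efficiency \cite{Hen}. For a single objective, the cost of certifying the optimal value was determined by Bachoc, Cesari and Gerchinovitz \cite{BCG} and Zhao \cite{Zhao}. We know of no earlier result that determines the cost of certifying a two-sided Hausdorff approximation of the front of a general Lipschitz problem.

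In this paper we give such a result. We complement the discarding test of \cite{WY} by an accepting test, which proves that a small region of the objective space contains a point of the exact front. Each box is refined according to the distance from its image to the regions that are still undecided. For $n$ variables and $m\geq2$ objectives with Lipschitz constant $L$, put
\begin{equation}\label{eq:kappa}
\lambda=\frac{L}{\varepsilon},\qquad
\kappa=\begin{cases} mn-m+1,& n\geq m-1,\\[2pt] n+n^2\,\dfrac{m-2}{m-1},& n<m-1,\end{cases}
\qquad
\Lambda=\begin{cases}\log(2\lambda),& n=m-1,\\ 1,& n\neq m-1.\end{cases}
\end{equation}
The algorithm has the following properties.
\begin{itemize}
\item Given any interval of length $\eta>0$, it returns a parameter $\epsilon$ in that interval, boxes containing all $\epsilon$-properly Pareto optimal solutions, and feasible points whose image is within Hausdorff distance $\varepsilon$ of the $\epsilon$-proper front. For $n\geq2$ it uses $O(\eta^{-n}\Lambda\lambda^{\kappa})$ evaluations (Theorem~\ref{th:main}).
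\item For a prescribed $\epsilon$, it terminates with the same guarantee unless $\epsilon$ belongs to a finite set. The evaluation bound holds outside a set of parameters of measure $\eta$ (Theorem~\ref{th:fixed}).
\item For all but countably many $\epsilon$, the union of all returned boxes converges to the solution set (Corollary~\ref{cor:1}).
\item Every method, even a randomized one, needs at least a constant times $\eta^{-n}\lambda^{\kappa}$ evaluations (Theorem~\ref{th:lower}).
\end{itemize}
Thus the bounds match up to a constant factor when $n\geq2$ and $n\neq m-1$. For $n=1$ and for $n=m-1$ they match only up to logarithmic factors.

Section 2 fixes the setting. Section 3 presents the algorithm and its analysis. Section 4 contains the examples that give the lower bounds, and Section 5 concludes.

\section{Basics of multiobjective optimization}

We consider the problem
\begin{equation}\label{MOP}
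\min_{x\in\Omega}\ F(x)=(f_1(x),\ldots,f_m(x))^T,\qquad
\Omega=\{x\in[0,1]^n: g_j(x)\geq0,\ j=1,\ldots,p\},
\end{equation}
where $m\geq2$, the $g_j$ are continuous and $\Omega\neq\emptyset$. Other bounds on the variables are covered by rescaling. Throughout, $\|\cdot\|$ is the maximum norm, and a constant $L$ is known such that $\|F(x)-F(x')\|\leq L\|x-x'\|$ on $\Omega$. We write $Y=F(\Omega)$, $e=(1,\ldots,1)^T$ and $\sigma(y)=\sum_iy_i$. Inequalities between vectors are componentwise. For nonempty bounded sets we put
\[
d(a,E)=\inf_{b\in E}\|a-b\|,\qquad
d_H(E,E')=\max\Big\{\sup_{a\in E}d(a,E'),\ \sup_{a\in E'}d(a,E)\Big\}.
\]

For $t\in[0,1)$ let
\[
\varphi_t(y)=(1-t)\min_iy_i+t\sigma(y),\qquad \cC_t=\{y\in\R^m:\varphi_t(y)\geq0\}.
\]
The function $\varphi_t$ is positively homogeneous, superadditive and nondecreasing in each coordinate. Moreover,
\begin{equation}\label{eq:phi}
\varphi_t(y+se)=\varphi_t(y)+(1+(m-1)t)s,\qquad |\varphi_t(y)-\varphi_t(y')|\leq m\|y-y'\|.
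\end{equation}
A nonzero $y$ with $\sigma(y)\leq0$ has a negative coordinate, so $\varphi_t(y)<0$. Hence $\sigma>0$ on $\cC_t\setminus\{0\}$, and $\cC_t$ is a pointed closed convex cone containing $\R^m_+$. We say that $z$ \emph{$t$-dominates} $y$ if $y-z\in\cC_t\setminus\{0\}$.

\begin{definition}[\cite{Wie,WY}]
Let $\epsilon\in[0,1)$. A point $x\in\Omega$ is \emph{$\epsilon$-properly Pareto optimal} if no point of $Y$ $\epsilon$-dominates $F(x)$. The set of these points is $X^*_\epsilon$, and $Y_\epsilon=F(X_\epsilon^*)$ is the \emph{$\epsilon$-proper front}.
\end{definition}

A minimizer of $\sigma$ over the compact set $Y\cap(y-\cC_t)$ belongs to $Y_t$. This gives the standard external stability property:
\begin{equation}\label{eq:ext}
\text{for every }y\in Y\text{ there is }z\in Y_t\text{ with }y-z\in\cC_t.
\end{equation}

\begin{definition}
A point $x\in\Omega$ is \emph{$\varepsilon$-efficient with respect to $\cC_\epsilon$} if no point of $Y$ $\epsilon$-dominates $F(x)-\varepsilon e$.
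\end{definition}

This implies $\varepsilon$-efficiency with respect to $\cC_0=\R^m_+$, which is the property in \cite[Theorem 5]{WY}. It follows in turn from $d(F(x),Y_\epsilon)<\varepsilon$. Indeed, in that case $F(x)-\varepsilon e\leq y$ for some $y\in Y_\epsilon$, and a point that $\epsilon$-dominates $F(x)-\varepsilon e$ also $\epsilon$-dominates $y$.

A \emph{box} is a closed dyadic subcube $B$ of $[0,1]^n$, and $\omega(B)$ is its side length. The constraints enter only through the following assumption.

\begin{assumption}\label{as:1}
A deterministic routine is available which, given a box $B$, either proves that $B\cap\Omega=\emptyset$ or returns a point $x(B)\in\Omega$ with $d(x(B),B)\leq\omega(B)$.
\end{assumption}

If $\Omega=[0,1]^n$, the midpoint serves as $x(B)$. The assumption also holds if the $g_j$ have known Lipschitz constants and the points with $\min_jg_j>0$ are dense in $\Omega$. In that case one samples $\min_jg_j$ on finer and finer grids in the $\omega(B)$-neighborhood of $B$ in $[0,1]^n$. If $B$ misses $\Omega$, the Lipschitz bound eventually proves it. Otherwise the neighborhood contains an open subset of $\Omega$, which some grid meets. We measure cost by the number of evaluations of $F$.

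\section{Proposed branch and bound algorithm}

The algorithm uses the three usual operations \cite{FT,WY}. It keeps a collection $\cB$ of boxes and the set $\cU\subseteq Y$ of all objective vectors evaluated so far.
\begin{itemize}
\item \emph{Branching} replaces a box by its $2^n$ children, omits those proved infeasible, and bounds the others.
\item \emph{Bounding} computes $u(B)=F(x(B))$, adds it to $\cU$, and sets $h(B)=2L\omega(B)$ and $l(B)=u(B)-h(B)e$.
\item \emph{Pruning at $a\in[0,1)$} removes all boxes that meet the discarding test at $a$, which is stated below.
\end{itemize}
By Assumption~\ref{as:1},
\begin{equation}\label{eq:bound}
\|F(x)-u(B)\|\leq h(B)\quad\text{and}\quad l(B)\leq F(x)\qquad\text{for all }x\in B\cap\Omega.
\end{equation}

\subsection{The discarding and accepting tests}

A change of the cone parameter creates a margin that is proportional to the distance between the vectors being compared.

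\begin{lemma}\label{le:cone}
Let $0\leq s\leq t<1$ and $y\in\R^m$.
\begin{enumerate}
\item[(i)] If $\varphi_s(y)\geq0$, then $\varphi_t(y)\geq\varphi_s(y)+(t-s)\|y\|/m$.
\item[(ii)] If $\varphi_t(y)\leq0$, then $\varphi_s(y)\leq-(t-s)\|y\|/m$.
\end{enumerate}
In particular, $\cC_s\subseteq\cC_t$ and $Y_t\subseteq Y_s$.
\end{lemma}
\begin{proof}
Put $a=-\min_iy_i$, so that $\varphi_t(y)-\varphi_s(y)=(t-s)(\sigma(y)+a)$. Suppose first that $\sigma(y)\geq0$. If $a\leq0$, then $\sigma(y)+a\geq\|y\|$, because $m\geq2$. If $a>0$, then $\|y\|\leq\sigma(y)+(m-1)a$. In both cases $\sigma(y)+a\geq\|y\|/m$, which gives (i) and (ii). Now suppose that $\sigma(y)<0$. Then the hypothesis of (i) fails, $a>0$ and $\|y\|\leq(m-1)a$. So (ii) follows from $\varphi_s(y)\leq-(1-s)a$.
\end{proof}

The first test is that of Wu and Yang \cite{WY}, with a strict inequality.

\medskip
\noindent\textbf{Discarding test at $a$.} \emph{A box $B$ meets the test if $\varphi_a(l(B)-u)>0$ for some $u\in\cU$.}
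\medskip

We call $(\cB,\cU)$ \emph{valid at $a$} if every $x\in\Omega$ lies in a box of $\cB$ or satisfies $\varphi_a(F(x)-u)>0$ for some $u\in\cU$. By \eqref{eq:bound} and Lemma~\ref{le:cone}, validity is preserved by branching, by pruning at $a$ and by increasing $a$. It implies
\begin{equation}\label{eq:cover}
X^*_t\subseteq\bigcup_{B\in\cB}B\qquad\text{for all }t\in[a,1).
\end{equation}

Next we group the boxes by the location of their images. Fix a number $r$ of the form $2L\cdot2^{-k}$ with an integer $k\geq0$. Let $P$ be a box with $h(P)=r$ for which the routine returns a point. Its \emph{label} $q(P)$ is a point of the lattice $r\mathbb{Z}^m$ nearest to $u(P)$, with ties broken by a fixed rule. The descendants of $P$ inherit this label. A proper descendant $B$ satisfies $\|x(B)-x(P)\|\leq\frac52\omega(P)$. Hence every labeled box satisfies
\begin{equation}\label{eq:label}
\|u(B)-q(B)\|\leq2r\quad\text{and}\quad\|F(x)-q(B)\|\leq2r\qquad\text{for all }x\in B\cap\Omega.
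\end{equation}
In the rest of this subsection all boxes of $\cB$ are labeled. A label $q$ is \emph{rejected at $a$} if every box of $\cB$ with label $q$ meets the discarding test at $a$.

\medskip
\noindent\textbf{Accepting test at $b$.} \emph{A label $q$ is accepted at $b$ if there is $u\in\cU$ such that $\varphi_b(u-l(B))<0$ for all $B\in\cB$ with $\|q(B)-q\|\geq6r$.}

\begin{lemma}\label{le:sound}
Let $(\cB,\cU)$ be valid at $a$, and let $q$ be accepted at $b\in[a,1)$. Then $d(q,Y_t)\leq7r$ for all $t\in[0,b]$.
\end{lemma}
\begin{proof}
Let $u$ be the vector in the test. By \eqref{eq:ext} there is $z\in Y_b$ with $u-z\in\cC_b$. By \eqref{eq:cover}, $z=F(x)$ for a feasible point $x$ of some $B\in\cB$. Then $\varphi_b(u-l(B))\geq\varphi_b(u-z)\geq0$, so the lattice points $q(B)$ and $q$ are at distance at most $5r$. Now \eqref{eq:label} gives $\|z-q\|\leq7r$, and $z\in Y_b\subseteq Y_t$.
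\end{proof}

We now show that one of the two tests succeeds unless the parameter is close to a single number that depends on the label. This number, which is used only in the analysis, is the \emph{critical value}
\[
\theta(q)=\sup\big(\{0\}\cup\{t\in[0,1):\ \|y-q\|\leq3r\text{ for some }y\in Y_t\}\big).
\]
Put $D(q',q)=\max\{r,\|q'-q\|\}$. For $\gamma>0$, we call $\cB$ \emph{$\gamma$-fine at $q$} if every $B\in\cB$ satisfies
\begin{equation}\label{eq:fine}
h(B)\leq\frac{\gamma\,D(q(B),q)}{12m^2}.
\end{equation}

\begin{lemma}\label{le:decide}
Let $(\cB,\cU)$ be valid at $a$, let $\cB$ be $\gamma$-fine at $q$, and let $t\in[a,1)$.
\begin{enumerate}
\item[(i)] If $\theta(q)>t+\gamma$, then $q$ is accepted at $t$.
\item[(ii)] If $\theta(q)<t-\gamma$, then $q$ is rejected at $t$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Put $s=t+\gamma<1$. Since the fronts are nested, there is $y\in Y_s$ with $\|y-q\|\leq3r$. By \eqref{eq:cover}, $y$ is the image of a feasible point of some $B'\in\cB$, and $D(q(B'),q)\leq5r$ by \eqref{eq:label}. We take $u=u(B')$.

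Let $B\in\cB$ satisfy $R:=\|q(B)-q\|\geq6r$. Then $\|y-u(B)\|\geq R-5r\geq R/6$. As $y\in Y_s$ and $u(B)\in Y$, we have $\varphi_s(y-u(B))<0$. Lemma~\ref{le:cone}(ii) gives $\varphi_t(y-u(B))\leq-\gamma R/(6m)$. By \eqref{eq:phi}, \eqref{eq:bound} and \eqref{eq:fine},
\[
\varphi_t(u-l(B))\leq-\frac{\gamma R}{6m}+m\big(h(B')+h(B)\big)\leq-\frac{\gamma R}{6m}+\frac{\gamma(5r+R)}{12m}<0.
\]

(ii) Put $s=t-\gamma>0$, and let $B\in\cB$ have label $q$. By \eqref{eq:ext} there is $z\in Y_s$ with $u(B)-z\in\cC_s$. Since $s>\theta(q)$, we have $\|z-q\|>3r$, and hence $R:=\|u(B)-z\|>r$. Lemma~\ref{le:cone}(i), \eqref{eq:phi} and \eqref{eq:fine} give
\[
\varphi_t(l(B)-z)\geq\frac{\gamma R}{m}-mh(B)\geq\frac{11\gamma R}{12m}.
\]
Write $z=F(x)$ with $x\in\Omega$. If $\varphi_a(z-u)>0$ for some $u\in\cU$, then $\varphi_t(z-u)>0$, and $\varphi_t(l(B)-u)>0$ by superadditivity. Otherwise validity shows that $x$ lies in some $B'\in\cB$. Then $D(q(B'),q)\leq R+4r\leq5R$ by \eqref{eq:label}, and
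\[
\varphi_t(l(B)-u(B'))\geq\frac{11\gamma R}{12m}-mh(B')\geq\frac{6\gamma R}{12m}>0.
\]
In either case $B$ meets the discarding test at $t$.
\end{proof}

\subsection{The complete algorithm}

Algorithm~\ref{alg} receives a tolerance $\varepsilon\in(0,L]$ and an interval $I=[\alpha,\beta]\subset[0,1)$ of length $\eta=\beta-\alpha\geq0$. Let $r$ be the largest number of the form $2L\cdot2^{-k}$ with $r\leq\varepsilon/10$. Then $r>\varepsilon/20$.

The first loop is a breadth first search as in \cite{WY}. It ends with a collection $\cP$ of boxes with $h(P)=r$, which is nonempty by \eqref{eq:cover}. Let $J_0$ be the set of their labels and $K=|J_0|$. For $q\in J_0$ and $J\subseteq J_0$ define
\begin{equation}\label{eq:weight}
A_q=\sum_{P\in\cP}\Big(\frac{r}{D(q(P),q)}\Big)^n,\qquad A=\sum_{q\in J_0}A_q,\qquad
w(J)=\sum_{q\in J}\Big(\frac1K+\frac{A_q}{A}\Big).
\end{equation}
The number $A_q$ measures the cost of making the collection fine at $q$. So the weight $w(J)$ accounts both for the size of $J$ and for its cost.

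The second loop keeps an interval $I_k$ and a set $J_k$ of undecided labels. It cuts a small gap out of the middle of $I_k$ and continues on the side where the undecided labels weigh less, in the spirit of the method of conditional expectations. With $k^*=\lfloor\log_2K\rfloor+1$, the accuracy in iteration $k$ is
\begin{equation}\label{eq:gamma}
\gamma_k=\frac{\eta\,2^{-k}}{6(k^*+1-k)^2}\quad\text{if }\eta>0,\qquad\qquad\gamma_k=2^{-k}\quad\text{if }\eta=0.
\end{equation}
We shall see that only $k\leq k^*$ occurs when $\eta>0$.

\begin{algorithm}[ht]
\caption{Hausdorff approximation of the $\epsilon$-proper front}\label{alg}
\KwIn{problem \eqref{MOP}, $\varepsilon\in(0,L]$, $I=[\alpha,\beta]\subset[0,1)$}
\KwOut{$\epsilon$, $\cB$, $\cX$}
$\cB\leftarrow\{[0,1]^n\}$, $\cU\leftarrow\{u([0,1]^n)\}$\;
\While{the boxes of $\cB$ have $h(B)>r$}{
Branch all boxes of $\cB$, then prune at $\alpha$\;}
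$\cP\leftarrow\cB$; compute the labels, $J_0$ and the weights \eqref{eq:weight}; $I_0\leftarrow I$, $k\leftarrow0$\;
\While{$J_k\neq\emptyset$}{
As long as some $B\in\cB$ violates \eqref{eq:fine} with $\gamma=\gamma_k$ for some $q\in J_k$, branch $B$\;
If $\eta>0$, let $I^-$ and $I^+$ be the closed intervals that remain when the open middle interval of length $3\gamma_k$ is removed from $I_k$; otherwise let $I^-=I^+=I_k$\;
$J^\pm\leftarrow\{q\in J_k: q$ is neither accepted at $\max I^\pm$ nor rejected at $\min I^\pm\}$\;
Choose a sign with the smaller value of $w(J^\pm)$, and set $(I_{k+1},J_{k+1})\leftarrow(I^\pm,J^\pm)$\;
Prune at $\min I_{k+1}$; $k\leftarrow k+1$\;}
$\epsilon\leftarrow\min I_k$, $\cX\leftarrow\{x(B):B\in\cB\}$\;
\end{algorithm}

\subsection{Convergence results}

In this subsection $C$ denotes positive constants that depend only on $m$ and $n$. We use the notation \eqref{eq:kappa} and put $n_0=\min\{n,m-1\}$.

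We first bound $K$ and $A$ by quantities that do not depend on $I$. Let $\bar\cP$ consist of all boxes with $h(P)=r$ for which the routine returns a point. Let $Q$ be the set of labels of those $P\in\bar\cP$ that satisfy
\begin{equation}\label{eq:Q}
\varphi_0(u(P)-2re-y)\leq0\qquad\text{for all }y\in Y.
\end{equation}
Define $\bar A_q$ as $A_q$ in \eqref{eq:weight} with $\bar\cP$ in place of $\cP$, and put $\bar A=\sum_{q\in Q}\bar A_q$.

\begin{lemma}\label{le:count}
\begin{enumerate}
\item[(i)] For all $P\in\cP$ and $y\in Y$ we have $\varphi_\alpha(u(P)-2re-y)\leq0$. Consequently $J_0\subseteq Q$ and $A\leq\bar A$.
\item[(ii)] We have $|Q|\leq C\lambda^{n_0}$ and $\bar A\,|Q|^{n-1}\leq C\Lambda\lambda^\kappa$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Suppose that $\varphi_\alpha(u(P)-2re-y)>0$. Choose $z\in Y_\alpha$ with $y-z\in\cC_\alpha$. By \eqref{eq:cover} and \eqref{eq:bound}, some $P'\in\cP$ satisfies $u(P')\leq z+re$. Hence
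\[
l(P)-u(P')\geq(u(P)-2re-y)+(y-z),
\]
and $\varphi_\alpha(l(P)-u(P'))>0$. So the last pruning of the first loop removes $P$, a contradiction. Property \eqref{eq:Q} for $P\in\cP$ now follows from Lemma~\ref{le:cone}(ii).

(ii) If $P,P'\in\bar\cP$ and $q(P)=q(P')+jre$ with $j\geq4$, then $u(P)-u(P')\geq3re$, so $P$ violates \eqref{eq:Q}. Thus a line parallel to $e$ contains at most four points of $Q$. The line through $q$ is determined by $(q_i-q_m)_{i<m}\in r\mathbb{Z}^{m-1}$. It follows that a ball of radius $R\geq r$ contains at most $4(4R/r+1)^{m-1}$ points of $Q$. The diameter of $Q$ is at most $L+r$, and $|Q|\leq|\bar\cP|\leq(40\lambda)^n$. Therefore $|Q|\leq C\lambda^{n_0}$.

For $P\in\bar\cP$, a decomposition into dyadic shells around $q(P)$ gives
\[
\sum_{q\in Q}\Big(\frac r{D(q(P),q)}\Big)^n\leq C\sum_{i\geq0}2^{-in}\min\{2^{i(m-1)},\lambda^{n_0}\}\leq
\begin{cases}C\Lambda,&n\geq m-1,\\ C\lambda^{n-n^2/(m-1)},&n<m-1.\end{cases}
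\]
For the last step, split the sum where $2^i$ passes $\lambda^{n_0/(m-1)}$. Multiplying by $|\bar\cP|\,|Q|^{n-1}\leq C\lambda^{n+n_0(n-1)}$ yields $C\Lambda\lambda^\kappa$ in both cases.
\end{proof}

By (i) and \eqref{eq:cover}, the first loop alone encloses $X_\alpha^*$ and produces points that are $\varepsilon$-efficient with respect to $\cC_\alpha$, for every $\alpha$. This recovers the enclosure and efficiency guarantees of \cite{WY}. The second loop gives our main result.

\begin{theorem}\label{th:main}
Let Assumption~\ref{as:1} hold and let $\eta>0$. Then Algorithm~\ref{alg} terminates, the returned parameter $\epsilon$ lies in $I$, and the following statements hold.
\begin{enumerate}
\item[(a)] $X^*_\epsilon\subseteq\bigcup_{B\in\cB}B$.
\item[(b)] $d_H(F(\cX),Y_\epsilon)<\varepsilon$. Moreover, $d(F(x),Y_\epsilon)<\varepsilon$ for every feasible point $x$ of every returned box.
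\item[(c)] If $n\geq2$, the number of evaluations of $F$ is at most $C\eta^{-n}\Lambda\lambda^\kappa$. If $n=1$, the same bound holds with an additional factor $\log^3(2\lambda)$.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Termination.} At the start of iteration $k$ the pair $(\cB,\cU)$ is valid at $\min I_k$. We show by induction that
\begin{equation}\label{eq:ind}
w(J_k)\leq2^{1-k}\qquad\text{and}\qquad 2^k|I_k|=\eta-\frac\eta2\sum_{i=0}^{k-1}\frac1{(k^*+1-i)^2},
\end{equation}
where $|I_k|$ is the length of $I_k$. This is clear for $k=0$. Suppose that it holds for $k$ and that $J_k\neq\emptyset$. Then $1/K\leq2^{1-k}$, so $k\leq k^*$ and $\gamma_k$ is defined. Furthermore,
\[
2^k(|I_k|-3\gamma_k)=\eta-\frac\eta2\sum_{i=0}^{k}\frac1{(k^*+1-i)^2}>\eta\Big(1-\frac{\pi^2}{12}\Big)>0.
\]
Hence the intervals $I^\pm$ exist and have the asserted length. By Lemma~\ref{le:decide}, each $q\in J^\pm$ satisfies
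\begin{equation}\label{eq:undecided}
\min I^\pm-\gamma_k\leq\theta(q)\leq\max I^\pm+\gamma_k.
\end{equation}
Since the gap has length $3\gamma_k$, the sets $J^-$ and $J^+$ are disjoint. So $w(J_{k+1})\leq w(J_k)/2$, which completes the induction. In particular, the second loop has at most $k^*+1$ iterations.

\emph{Accuracy.} Statement (a) is \eqref{eq:cover}. Let $q$ be the label of a returned box, and let $k$ be the index with $q\in J_k\setminus J_{k+1}$. If $q$ had been rejected at $\min I_{k+1}$, all its boxes would have been pruned. Hence it was accepted at $\max I_{k+1}\geq\epsilon$, and Lemma~\ref{le:sound} gives $d(q,Y_\epsilon)\leq7r$. By \eqref{eq:label}, $d(F(x),Y_\epsilon)\leq9r<\varepsilon$ for all $x\in\cX$ and for all feasible points of the returned boxes. Conversely, by (a) and \eqref{eq:bound}, each point of $Y_\epsilon$ is within $r$ of $F(\cX)$. This proves (b).

\emph{Cost.} The first loop uses at most $2(2L/r)^n\leq C\lambda^n$ evaluations. A box $B$ that is branched in iteration $k$ lies in some $P\in\cP$ and satisfies $h(B)>H:=\gamma_kD(q(P),q)/(12m^2)$ for some $q\in J_k$. For given $P$ and $q$, the number of such boxes is at most
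\[
\sum_{j\geq0:\ 2^j<r/H}2^{jn}\leq2(r/H)^n.
\]
Each branching costs at most $2^n$ evaluations. Thus the cost $N_k$ of iteration $k$ satisfies
\begin{equation}\label{eq:cost}
N_k\leq C\gamma_k^{-n}\sum_{q\in J_k}A_q.
\end{equation}
By \eqref{eq:weight} and \eqref{eq:ind}, the last sum is at most $2^{1-k}A$. Substituting $i=k^*+1-k$ and using $2^{k^*+1}\leq4K$, we obtain
\[
\sum_kN_k\leq C\eta^{-n}A\sum_{k=0}^{k^*}2^{k(n-1)}(k^*+1-k)^{2n}\leq C\eta^{-n}AK^{n-1}\sum_{i=1}^{k^*+1}i^{2n}2^{-i(n-1)}.
\]
The final sum is at most $C$ if $n\geq2$, and at most $(k^*+1)^3$ if $n=1$. Lemma~\ref{le:count} now gives (c).
\end{proof}

Since $Y_\beta\subseteq Y_\epsilon\subseteq Y_\alpha$, a decision maker who requires the trade-off parameter $\epsilon_0$ may take $I=[\epsilon_0,\epsilon_0+\eta]$. Every returned objective vector is then within $\varepsilon$ of an exact point of $Y_{\epsilon_0}$. The next theorem treats the case in which the parameter may not be changed at all.

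\begin{theorem}\label{th:fixed}
Let Assumption~\ref{as:1} hold, and fix the problem and $\varepsilon\in(0,L]$. There is a set $\Theta$ of at most $C\lambda^{n_0}$ numbers such that, for every $\epsilon\in[0,1)\setminus\Theta$, Algorithm~\ref{alg} with $I=\{\epsilon\}$ terminates and satisfies (a) and (b) of Theorem~\ref{th:main}. If $n\geq2$ and $\zeta\in(0,1)$, it uses at most $C\zeta^{-n}\Lambda\lambda^\kappa$ evaluations for all $\epsilon$ outside a set of Lebesgue measure at most $\zeta$.
\end{theorem}
\begin{proof}
Take $\Theta=\{\theta(q):q\in Q\}$, which does not depend on $\epsilon$. The derivations of (a), (b), \eqref{eq:undecided} and \eqref{eq:cost} also apply when $\eta=0$. By \eqref{eq:undecided}, each $q\in J_k$ with $k\geq1$ satisfies $|\theta(q)-\epsilon|\leq2^{1-k}$, and this is trivially true for $k=0$. Hence the algorithm terminates if $\epsilon\notin\Theta$. Summing \eqref{eq:cost} shows that it uses at most $C\lambda^n+C\Phi(\epsilon)$ evaluations, where
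\[
\Phi(\epsilon)=\sum_{q\in Q}\bar A_q\,|\theta(q)-\epsilon|^{-n}.
\]
The parameters within $\zeta/(4|Q|)$ of $\Theta$ form a set of measure at most $\zeta/2$. For $n\geq2$, the integral of $\Phi$ over the remaining parameters is at most $2\bar A(4|Q|/\zeta)^{n-1}$. By Markov's inequality, $\Phi\leq4^n\zeta^{-n}\bar A|Q|^{n-1}$ outside a further set of measure at most $\zeta/2$. Lemma~\ref{le:count}(ii) completes the proof.
\end{proof}

Corollary 1 of \cite{WY} establishes Hausdorff convergence for those boxes that contain a solution. For all but countably many parameters, we obtain it for the entire returned collection.

\begin{corollary}\label{cor:1}
Let $\varepsilon_i\in(0,L]$ tend to $0$. For all but countably many $\epsilon\in[0,1)$, Algorithm~\ref{alg} with $I=\{\epsilon\}$ terminates for each tolerance $\varepsilon_i$, and its outputs $\cB^i$, $\cX^i$ satisfy
\[
\lim_{i\to\infty}d_H(\cX^i,X^*_\epsilon)=\lim_{i\to\infty}d_H\Big(\bigcup_{B\in\cB^i}B,\ X^*_\epsilon\Big)=0.
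\]
\end{corollary}
\begin{proof}
For each open ball $V\subset\R^n$ with rational center and radius, put
\[
\tau(V)=\sup\big(\{0\}\cup\{t\in[0,1):X_t^*\cap V\neq\emptyset\}\big).
\]
We exclude these numbers and the finite sets $\Theta$ that belong to the tolerances $\varepsilon_i$.

Let $x\in\Omega$ be a cluster point of a sequence $x^i\in\cX^i$. By (b), $F(x)$ lies in the closure of $Y_\epsilon$, so $\varphi_\epsilon(F(x)-y)\leq0$ for all $y\in Y$. By Lemma~\ref{le:cone}(ii), $x\in X_t^*$ for all $t\in[0,\epsilon)$. Every rational ball $V$ containing $x$ therefore has $\tau(V)\geq\epsilon$. Equality is excluded, so $V$ meets $X_t^*\subseteq X_\epsilon^*$ for some $t>\epsilon$. Thus $x$ lies in the closure of $X_\epsilon^*$. By compactness, $\max_{x\in\cX^i}d(x,X^*_\epsilon)\to0$. Finally, the boxes cover $X^*_\epsilon$, and each point of $B\in\cB^i$ is within $\varepsilon_i/L$ of $x(B)$. Both limits follow.
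\end{proof}

\section{Worst-case examples and lower bounds}

In this section $\Omega=[0,1]^n$. A \emph{method} knows $L$, $\varepsilon$ and $I$, evaluates $F$ at adaptively chosen points, and may use randomness. It \emph{succeeds} if it stops and returns $\epsilon\in I$ and a nonempty finite set $U\subset\R^m$ with $d_H(U,Y_\epsilon)\leq\varepsilon$. We shall use the vectors
\[
v(t)=(-t,1,0,\ldots,0)^T,\quad t\in[0,1),\qquad\text{which satisfy}\quad\varphi_s(v(t))=s-t.
\]
The first example shows that the condition $\eta>0$ in Theorem~\ref{th:main} and the exceptional set in Theorem~\ref{th:fixed} cannot be dropped.

\begin{example}\label{ex:1}
Let $I=\{\epsilon\}$ and $F(x)=\frac L2x_1v(\epsilon)$. Then $Y_\epsilon=\{0\}$. The linear function $\psi(y)=(1-\epsilon)y_1+\epsilon\sigma(y)$ vanishes on $Y$, is nonnegative on $\cC_\epsilon$, and is positive at $e$. Hence every feasible point is $\varepsilon$-efficient with respect to $\cC_\epsilon$ for every $\varepsilon>0$, and no box is ever discarded.

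Suppose that $\varepsilon\leq L/8$ and that a deterministic method succeeds on $F$. Choose a point $\bar x$ with $\bar x_1>1/2$ that it does not evaluate, and put
\[
\tilde F(x)=F(x)-\max\{0,\delta-\tfrac L2\|x-\bar x\|\}\,e.
\]
This map is $L$-Lipschitz. For small $\delta>0$ it agrees with $F$ at all evaluated points, and $\|\tilde F(\bar x)\|>L/4$. Since $\bar x$ is the unique minimizer of $\psi\circ\tilde F$, the vector $\tilde F(\bar x)$ belongs to the $\epsilon$-proper front of $\tilde F$. All returned vectors have norm at most $\varepsilon$, so the method fails on $\tilde F$.
\end{example}

\begin{theorem}\label{th:lower}
Let $n\geq1$, $m\geq2$ and $\bar\beta\in(0,1)$. There are $c,\lambda_0>0$, depending only on $n$, $m$ and $\bar\beta$, with the following property. For every interval $I=[\alpha,\beta]\subseteq[0,\bar\beta]$ of length $\eta>0$ and all $L,\varepsilon$ with $\lambda\geq\lambda_0$, there is an $L$-Lipschitz map $F_0$ such that:
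\begin{enumerate}
\item[(a)] A method that succeeds with probability at least $2/3$ on every $L$-Lipschitz map makes at least $c\eta^{-n}\lambda^\kappa$ evaluations on $F_0$ in expectation.
\item[(b)] For each prescribed $\epsilon\in I$, a deterministic method that succeeds on every $L$-Lipschitz map on which it stops makes at least $c\eta^{-n}\lambda^\kappa$ evaluations on $F_0$.
\end{enumerate}
\end{theorem}

Part (a) is the counterpart of Theorem~\ref{th:main}. Part (b), with $I=[0,2\zeta]$ and $\zeta\leq1/4$, is the counterpart of Theorem~\ref{th:fixed}. The proof hides small perturbations between the evaluated points, as is classical in Lipschitz optimization \cite{BCG,NY}. Here a perturbation much smaller than $\varepsilon$ has to move the front by more than $2\varepsilon$, for all $\epsilon\in I$ at once. The next lemma reduces this task to the construction of a finite set of objective vectors.

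\begin{lemma}\label{le:red}
Let $S\subset[0,1]^n$ be compact, and let $G:S\to\R^m$ be $(L/3)$-Lipschitz. Let $G(S)$ be the disjoint union of finite sets $Z$ and $\{y^1,\ldots,y^K\}$. Let $\delta>0$, let $M\geq1$ be an integer, and put $W=(Z-\delta e)\cup\{y^1,\ldots,y^K\}$. Assume that:
\begin{enumerate}
\item[(i)] for each $z\in Z$, the set $G^{-1}(z)$ contains $M$ disjoint open cubes of side $6\delta/L$;
\item[(ii)] for each $\epsilon\in I$ there is $j$ such that $y^j$ is $\epsilon$-dominated by no point of $G(S)$, is $\epsilon$-dominated by some point of $Z-\delta e$, and satisfies $d(y^j,W\setminus\{y^j\})>2\varepsilon$.
\end{enumerate}
Then there is an $L$-Lipschitz map $F_0$ for which (a) and (b) of Theorem~\ref{th:lower} hold with $M/3$ in place of $c\eta^{-n}\lambda^\kappa$.
\end{lemma}
\begin{proof}
Extend each component of $G$ by McShane's formula $\hat G_i(x)=\min_{x'\in S}\{G_i(x')+\frac L3\|x-x'\|\}$, which preserves the Lipschitz constant. Number the cubes in each $G^{-1}(z)$ from $1$ to $M$, and let $\Gamma_s$ be the set of centers of the cubes with number $s$. For $s=1,\ldots,M$ define
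\[
F_0(x)=\hat G(x)+\tfrac L3d(x,S)\,e,\qquad F_s(x)=F_0(x)-\max\{0,\delta-\tfrac L3d(x,\Gamma_s)\}\,e.
\]
All these maps are $L$-Lipschitz. The map $F_s$ differs from $F_0$ exactly on the cubes with number $s$, so the sets $\{F_s\neq F_0\}$ are pairwise disjoint.

Fix $\epsilon\in I$ and take $j$ from (ii). We have $F_0=G$ on $S$, and $F_0(x)\geq G(x')$ whenever $x'$ is a point of $S$ nearest to $x$. Hence $y^j$ belongs to the $\epsilon$-proper front of $F_0$. The map $F_s$ attains all points of $W$, and each of its values lies in $W+\R^m_+$. Its $\epsilon$-proper front is therefore a subset of $W$, and it does not contain $y^j$. So the two fronts are at Hausdorff distance greater than $2\varepsilon$. Consequently, no output $(\epsilon,U)$ is successful for both $F_0$ and $F_s$.

Let $E_s$ be the event that the run on $F_0$ evaluates a point of $\{F_s\neq F_0\}$. Outside $E_s$, the runs on $F_0$ and $F_s$ with the same random choices coincide, and at most one of them succeeds. In case (a) this gives $\frac23+\frac23\leq1+\Pr(E_s)$. The expected number of evaluations on $F_0$ is then at least $\sum_s\Pr(E_s)\geq M/3$. In case (b), a run that stops on $F_0$ must meet all $M$ sets $\{F_s\neq F_0\}$.
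\end{proof}

The two remaining examples share the following notation. Given an integer $T\geq1$, list the $K=T^{m-1}$ elements of $\{0,\ldots,T-1\}^{m-1}$ in lexicographic order as $\nu^1,\ldots,\nu^K$. In particular, $\nu^j_1$ is nondecreasing in $j$. Put
\[
\Delta=\frac{\eta+\min\{\eta,(1-\bar\beta)/2\}}{K},\qquad t_j=\alpha+j\Delta\quad(j=0,\ldots,K).
\]
Then $\Delta\leq\min\{2\eta,1\}/K$ and $\beta<t_K\leq(1+\bar\beta)/2$. For $\epsilon\in I$, we verify condition (ii) with the index $j$ that satisfies $t_{j-1}\leq\epsilon<t_j$. Constants may now depend on $n$, $m$ and $\bar\beta$, and $\lambda$ is large.

\begin{example}[$n\geq m-1$]\label{ex:2}
Here each $y^j$ is almost dominated by its own nearby vector $z^j$. Let $\rho=3\varepsilon$, $\ell=9m\rho/L$, $T=\lfloor1/(4\ell)\rfloor$ and $\delta=2\rho\Delta$. Define
\begin{gather*}
z^j=3\rho\Big(\nu_1^j,\ldots,\nu_{m-1}^j,-\sum_{k}\nu^j_k\Big)^T,\qquad y^j=z^j+\rho v(t_j),\\
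S_j=\{x\in[0,1]^n:4\ell\nu^j_k\leq x_k\leq4\ell\nu^j_k+\ell\ \text{ for }k=1,\ldots,m-1\}.
\end{gather*}
Let $G=z^j$ on $S_j$ and $G=y^j$ on $S_j+(2\ell,0,\ldots,0)^T$. Let $S$ be the union of these $2K$ pieces, and let $Z=\{z^1,\ldots,z^K\}$. Two different pieces with indices $i$ and $j$ are at distance at least $\ell\max\{1,\|\nu^i-\nu^j\|\}$. Their values differ by at most $3m\rho\max\{1,\|\nu^i-\nu^j\|\}$. So $G$ is $(L/3)$-Lipschitz.

Let $t_{j-1}\leq\epsilon<t_j$, $i\neq j$ and $y\in\{z^i,y^i\}$. The vector $(z^j-z^i)/(3\rho)$ is nonzero and integral, and its coordinates sum to zero. Hence $y^j-y$ has a coordinate that is at most $-2\rho$ and a coordinate that is at least $2\rho$. Also $\sigma(y^j-y)\leq\rho(1-t_j)<\rho(1-\epsilon)$. It follows that $\varphi_\epsilon(y^j-y)<0$. Next,
\[
-\delta/2\leq\varphi_\epsilon(y^j-z^j)=\rho(\epsilon-t_j)<0.
\]
Thus no point of $G(S)$ $\epsilon$-dominates $y^j$, whereas $z^j-\delta e$ does, by \eqref{eq:phi}. For each $y'\in W\setminus\{y^j\}$, the vector $y^j-y'$ has a coordinate that is at least $\rho>2\varepsilon$; for $y'=z^j-\delta e$ it is the second one. This proves (ii).

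Since $\ell L/(6\delta)=3m/(4\Delta)\geq1$, condition (i) holds with
\[
M=\Big\lfloor\frac{\ell L}{6\delta}\Big\rfloor^{m-1}\Big\lfloor\frac L{6\delta}\Big\rfloor^{n-m+1}\geq c\,\ell^{m-1}(L/\delta)^n.
\]
We have $\ell=27m/\lambda$ and $L/\delta\geq\lambda K/(12\eta)\geq c\lambda^m/\eta$. Therefore $M\geq c\eta^{-n}\lambda^{mn-m+1}$.
\end{example}

\begin{example}[$n<m-1$]\label{ex:3}
Here the $y^j$ are packed into a small ball around the single vector of $Z=\{0\}$. Let $\rho=3m\varepsilon$, $\mu_j=t_j/(1-t_j)$ and $s_j=\rho(mT+\nu_1^j)$, with $T$ to be chosen below. Define
\[
y^j=\Big(-\mu_js_j,\ (1+\mu_j)s_j-\rho\sum_{k=2}^{m-1}\nu_k^j,\ \rho\nu^j_2,\ldots,\rho\nu^j_{m-1}\Big)^T,\qquad
\delta=\frac{2(m+1)\rho T\Delta}{1-t_K}.
\]
Only the first coordinate of $y^j$ is negative, and $\sigma(y^j)=s_j$. Hence
\begin{equation}\label{eq:yj}
\varphi_\epsilon(y^j)=\frac{s_j(\epsilon-t_j)}{1-t_j}.
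\end{equation}

Let $t_{j-1}\leq\epsilon<t_j$. By \eqref{eq:yj}, $-\delta/2\leq\varphi_\epsilon(y^j)<0$. So $-\delta e$ $\epsilon$-dominates $y^j$, and $0$ does not. For $i<j$ we have $y^i\in\cC_\epsilon$, so $y^i$ cannot $\epsilon$-dominate $y^j\notin\cC_\epsilon$. For $i>j$ we have $\sigma(y^i)\geq\sigma(y^j)$, which also rules out domination. For each $y'\in W\setminus\{y^j\}$, either the coordinate sum of $y^j-y'$ or one of its last $m-2$ coordinates has absolute value at least $\rho$. Thus $\|y^j-y'\|\geq\rho/m>2\varepsilon$. This proves (ii).

It remains to realize these vectors by a Lipschitz map. For $i\neq j$, the lexicographic order gives $|i-j|\leq(|\nu_1^i-\nu_1^j|+1)T^{m-2}$, and so $|t_i-t_j|\leq2\|\nu^i-\nu^j\|/T$. The function $t/(1-t)$ is bounded and Lipschitz on $[0,(1+\bar\beta)/2]$, and $s_j\leq(m+1)\rho T$. Hence there is $C_0$, depending only on $m$ and $\bar\beta$, such that
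\begin{equation}\label{eq:C0}
\|y^j\|\leq C_0\rho T,\qquad\|y^i-y^j\|\leq C_0\rho\|\nu^i-\nu^j\|.
\end{equation}
Now choose
\[
\ell=\frac{3C_0\rho}L,\qquad T=\big\lfloor(16\ell)^{-n/(m-1)}\big\rfloor,\qquad T'=\big\lceil T^{(m-1-n)/n}\big\rceil,
\]
and an injection $\iota:\{0,\ldots,T-1\}^{m-1-n}\to\{0,\ldots,T'-1\}^n$. Split $\nu^j=(a^j,b^j)$ into its first $n$ coordinates and the rest, and put $x^j=\ell(a^j+2T\iota(b^j))$. Since $2\ell TT'\leq4\ell T^{(m-1)/n}\leq1/4$, all $x^j$ lie in $[0,1/4]^n$.

We have $\|x^i-x^j\|\geq\ell\|\nu^i-\nu^j\|$. Indeed, equality holds if $b^i=b^j$, and otherwise the left side is at least $\ell T$. Let $S=\{x^1,\ldots,x^K\}\cup[1/2,1]^n$, and put $G(x^j)=y^j$ and $G=0$ on $[1/2,1]^n$. By \eqref{eq:C0} and $\ell T\leq1/4$, the map $G$ is $(L/3)$-Lipschitz.

Condition (i) holds with $M=\lfloor L/(12\delta)\rfloor^n$. We have $L/\delta\geq c\lambda T^{m-2}/\eta$ and $T\geq c\lambda^{n/(m-1)}$. Therefore $M\geq c\eta^{-n}\lambda^{n+n^2(m-2)/(m-1)}$.
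\end{example}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Apply Lemma~\ref{le:red} to Example~\ref{ex:2} if $n\geq m-1$, and to Example~\ref{ex:3} if $n<m-1$. In both cases $M\geq c\eta^{-n}\lambda^\kappa$.
\end{proof}

\section{Conclusion}

The convergence results of \cite{WY} provide an enclosure of the $\epsilon$-properly Pareto optimal solutions and a set of $\varepsilon$-efficient points. We have shown that a branch and bound algorithm can also certify the two-sided Hausdorff distance to the exact front, for arbitrary Lipschitz objectives. It suffices either to allow an arbitrarily small change of $\epsilon$ or to exclude finitely many values of $\epsilon$, and Example~\ref{ex:1} shows that some such concession is necessary. The optimal number of evaluations is of order $\eta^{-n}(L/\varepsilon)^\kappa$ whenever $n\geq2$ and $n\neq m-1$. For two objectives the exponent is $\kappa=2n-1$.

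For $n=m-1$ and for $n=1$ we have determined the exponent, but a logarithmic gap remains. Our constants grow at least exponentially with $n$ and have not been optimized, and we have not tested the algorithm numerically.

\end{document}
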